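# Effective Dimension and Kernel Learning: Excess Risk Bounds with Leading Constant Near One

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare true and observed excess risk uniformly over a bounded convex subset of a Hilbert function space with a bounded kernel. The loss is convex and smooth, its derivative at the optimal predictor is bounded, and its risk grows quadratically. Let $\alpha$ be the ratio of the smoothness constant to the growth constant, $D_\lambda$ the effective dimension, and $M_\lambda^2$ its worst case counterpart.

At confidence $1-O(e^{-t})$, Zhang's bound multiplies the observed excess risk by $4\alpha$, has a noise term of order $\alpha^2D_\lambda t/n$, and requires $n\gtrsim\alpha^2M_\lambda^2D_\lambda t$. We obtain the factor $1/(1-\varepsilon)$ and a noise term of order $(D_\lambda+t)/(\varepsilon n)$ once
$$n\gtrsim\varepsilon^{-2}\alpha M_\lambda^2\big(\ln(e+\alpha D_\lambda)+t\big).$$
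The price is an additive term that decays doubly exponentially in $n$. It is absent for empirical minimizers, and some such term is necessary for general estimators. For small $\varepsilon$, large $t$ and $D_\lambda\gtrsim\ln(e\alpha)$, the sample size condition of the uniform bound is optimal up to a universal constant, jointly in all five parameters. The proof extends the matrix Chernoff inequality, with its single logarithm, from quadratic forms to squares of Lipschitz functions of linear forms.

## 1 Introduction

In supervised learning we observe independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of a random pair $(x,y)$ and look for a predictor $p$ with small risk. For a loss $f$, the true and observed risks are
$$L(p)=E\,f(p(x),y),\qquad \hat L(p)=\hat E f(p(x),y)=\frac1n\sum_{i=1}^nf(p(x_i),y_i).$$
Our predictors belong to a separable Hilbert function space $H$ with a bounded nonzero kernel. Thus $p(x)=\langle\phi_x,p\rangle$ for a measurable feature map with $\|\phi_x\|_H\le M$. We fix a bounded convex set $\Omega\subset H$ with more than one point, and a minimizer $p_\Omega$ of $L$ on $\Omega$. Write
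$$\Delta(p)=L(p)-L(p_\Omega),\qquad \hat\Delta(p)=\hat L(p)-\hat L(p_\Omega),\qquad A=\sup_{p\in\Omega}\|p-p_\Omega\|_H .$$
With $\Sigma=E\,\phi_x\otimes\phi_x$ and $Q_\lambda=(\Sigma+\lambda I)^{-1}$, the effective dimension at scale $\lambda>0$ and its worst case counterpart are
$$D_\lambda=E\langle\phi_x,Q_\lambda\phi_x\rangle,\qquad M_\lambda^2=\sup_x\langle\phi_x,Q_\lambda\phi_x\rangle .$$
They satisfy $D_\lambda\le M_\lambda^2\le M^2/\lambda$.

Zhang [25] considered losses with $0<c_l\le f''/2\le c_u$ and $|f'(p_\Omega(x),y)|\le c_\Omega$, where derivatives refer to the first argument. Put $\alpha=c_u/c_l$. Take $t\ge1$ and $\lambda\le\|\Sigma\|$, so that $D_\lambda\ge1/2$. His main theorem then says that if $n\gtrsim\alpha^2M_\lambda^2D_\lambda t$, with probability at least $1-4e^{-t}$ every $p\in\Omega$ satisfies
$$\Delta(p)\le4\alpha\hat\Delta(p)+3c_l\lambda\|p-p_\Omega\|_H^2+O\Big(\frac{\alpha^2c_\Omega^2D_\lambda t}{c_ln}\Big).\tag{1}$$

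Our aim is to find how many examples are needed to bring the factor $4\alpha$ close to one. Under the weaker assumptions of Section 2, Theorem 3.2 shows that for $\varepsilon\in(0,1)$ and a universal constant $C$, the condition
$$n\ge C\varepsilon^{-2}\alpha M_\lambda^2\big(\ln(e+\alpha D_\lambda)+t\big)\tag{2}$$
implies that, with probability at least $1-3e^{-t}$, every $p\in\Omega$ satisfies
$$|\Delta(p)-\hat\Delta(p)|\le\varepsilon\Delta(p)+\varepsilon c_l\lambda\|p-p_\Omega\|_H^2+\frac{16c_\Omega^2(D_\lambda+t)}{\varepsilon c_ln}+r_n .$$
Here $r_n$ is doubly exponentially small in $\varepsilon^2n/(\alpha M_\lambda^2)$. The other three terms do not involve $\alpha$. Dimension and confidence now add, and the sample size depends on $D_\lambda$ only through a logarithm. Section 4 shows that (2) is sharp when $\varepsilon\le1/10$, $t\ge30$ and $D_\lambda\gtrsim\ln(e\alpha)$. It also shows that the noise term has the right order, and that $r_n$ cannot be replaced by zero.

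Several methods developed since [25] improve parts of (1).

- Operator Bernstein inequalities [18] relax the sample size condition. They control only quadratic forms, so comparing a general loss with its quadratic bounds still costs a factor $\alpha$. For least squares on a ball, Vaškevičius and Zhivotovskiy [23] separate the noise term from a term of order $M^2A^2\ln(\min\{n,\dim H\})/n$, and show that this logarithm is needed.
- Local Rademacher complexities [4, 17] give a leading constant near one. Their noise term contains the global Lipschitz constant of the loss, which may be as large as $c_\Omega+2c_uMA$, in place of $c_\Omega$.
- Self-concordance [15] and stability [19] give strong bounds for particular minimizers. They need, respectively, control of the third derivative and strong convexity in the Hilbert norm.
- The closest result is the uniform inequality for smooth nonnegative losses of Srebro, Sridharan and Tewari [21]. Applied to the Bregman term of Section 2, it gives a one-sided bound of our form with $\ln^3n$ in place of $\ln(e+\alpha D_\lambda)$ in (2). Larsen and Schalburg [13] found the exact logarithm for a related problem, classification with a margin.

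Our main tool, Theorem 3.1, reduces the three logarithms of [21] to one for Hilbert balls. The argument of this logarithm depends on the mean squared norm of the features, as in operator inequalities with intrinsic dimension.

The proof draws on several known ideas. Zhang [24] used the perceptron argument [20] to construct covers. Convexity of the index set saves logarithms in the chaining arguments of Talagrand, Guédon and Rudelson, and van Handel; see [10, 22]. Bourgain [6] and Haviv and Regev [11] split a square into layers and allow a few badly approximated coordinates. Relative entropy is combined with chaining in [1, 2]. Recently Burstein, Iosevich and Krause [8] used an entropic descent to remove a logarithm from restricted isometry bounds, and we claim no priority for saving a logarithm by descent. What we add is an argument that handles arbitrary Lipschitz nonlinearities at the same cost as quadratic forms, and the resulting sharp form of (1).

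## 2 Decomposition of the excess loss

Let $\xi=f'(p_\Omega(x),y)$. We assume the following, with $0<c_l\le c_u$ and $\alpha=c_u/c_l$.

* **(A1)** Each $f(\cdot,y)$ is convex on $\mathbb R$, and its derivative is $2c_u$-Lipschitz.
* **(A2)** $\Delta(p)\ge c_lE(p(x)-p_\Omega(x))^2$ for all $p\in\Omega$.
* **(A3)** $|\xi|\le c_\Omega$ almost surely.

As in [25], we separate the linear part of the excess loss from its Bregman remainder
$$W_h(x,y)=f(p_\Omega(x)+h(x),y)-f(p_\Omega(x),y)-\xi h(x).$$
By (A1), $0\le W_h\le c_uh(x)^2$. For $p\in\Omega$ and $h=p-p_\Omega$,
$$\Delta(p)=E\,\xi h+EW_h,\qquad\hat\Delta(p)=\hat E\,\xi h+\hat EW_h .\tag{3}$$
Differentiating $L$ along the segment from $p_\Omega$ to $p$ gives $E\,\xi h\ge0$. In particular, the pointwise condition $f''/2\ge c_l$ of [25] implies (A2).

Define the norm $\|h\|_\lambda^2=Eh(x)^2+\lambda\|h\|_H^2=\|Q_\lambda^{-1/2}h\|_H^2$. For $p\in\Omega$ and $h=p-p_\Omega$ we have
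$$EW_h\le\Delta(p),\qquad c_l\|h\|_\lambda^2\le\Delta(p)+c_l\lambda\|h\|_H^2 .\tag{4}$$

The factor $\alpha$ in (1) comes from replacing $W_h$ by two different multiples of $h^2$. We keep $W_h$ and use the following form of the self-bounding property in [21].

**Lemma 2.1** *If $g:\mathbb R\to[0,\infty)$ has a $2c_u$-Lipschitz derivative, then $\sqrt{g/c_u}$ is $1$-Lipschitz.*

**Proof** We have $0\le g\big(u-g'(u)/(2c_u)\big)\le g(u)-g'(u)^2/(4c_u)$. Hence for each $\iota>0$ the derivative of $\sqrt{g+\iota}$ is at most $\sqrt{c_u}$ in absolute value. Let $\iota\to0$. □

## 3 A nonlinear ratio inequality and generalization bounds

Let $U$ be the uniform law on sign vectors $\sigma\in\{-1,1\}^n$. We use four standard facts.

**Proposition 3.1**

(a) *(Contraction [16].) If $\chi_i$ is $L_i$-Lipschitz and $S\subset\mathbb R^n$ is bounded, then*
$$E_U\sup_{r\in S}\sum_i\sigma_i\chi_i(r_i)\le E_U\sup_{r\in S}\sum_i\sigma_iL_ir_i .$$

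(b) *(Herbst's argument on the cube [5, Section 5.2].) If $Y(\sigma)=\sup_{r\in S}\langle\sigma,r\rangle$ and $\|r\|_2\le R$ on $S$, then $\ln E_Ue^{\beta Y}\le\beta E_UY+\beta^2R^2$ for $\beta>0$.*

(c) *(Variational formula [5, Section 4.9].) For a probability $P$ and a finite measure $P_0$ on a finite set,*
$$E_PX\le E_P\ln\frac{dP}{dP_0}+\ln\int e^X\,dP_0 ,$$
*with equality when $dP$ is proportional to $e^XdP_0$.*

(d) *(Bousquet [7].) Let $Z=\sup_g\sum_ig(z_i)$ for independent identically distributed $z_i$ and a countable class of centered functions with $|g|\le b$ and $Eg^2\le v$. With probability at least $1-e^{-t}$,*
$$Z\le2EZ+\sqrt{2nvt}+4bt/3 .$$

All suprema below can be restricted to countable dense sets. We first deal with the linear part of (3).

**Lemma 3.1** *If $n\ge4M_\lambda^2t$, then with probability at least $1-e^{-t}$, for all $h\in H$ and $\varepsilon>0$,*
$$|\hat E\,\xi h-E\,\xi h|\le\frac\varepsilon4c_l\|h\|_\lambda^2+\frac{16c_\Omega^2(D_\lambda+t)}{\varepsilon c_ln}.$$

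**Proof** Let $\zeta=(\hat E-E)\,\xi Q_\lambda^{1/2}\phi_x$. Then $\|\zeta\|_H=\sup_{\|h\|_\lambda\le1}(\hat E-E)\xi h$ and $E\|\zeta\|_H^2\le c_\Omega^2D_\lambda/n$. Proposition 3.1(d), with $v=c_\Omega^2$ and $b=2c_\Omega M_\lambda$, gives
$$\|\zeta\|_H\le c_\Omega\Big(2\sqrt{\frac{D_\lambda}n}+\sqrt{\frac{2t}n}+\frac{8M_\lambda t}{3n}\Big)\le4c_\Omega\sqrt{\frac{D_\lambda+t}n}.$$
Finally, $\|\zeta\|_H\|h\|_\lambda\le\varepsilon c_l\|h\|_\lambda^2/4+\|\zeta\|_H^2/(\varepsilon c_l)$. □

The next three lemmas concern a fixed sample. Let $v_1,\dots,v_n$ be vectors in a Hilbert space with $a_i=\|v_i\|\le1$. Put $a=(a_i)_{i\le n}$ and $T=\sum_ia_i^2$. Let $\psi_i:\mathbb R\to[0,B]$ be $1$-Lipschitz, where $B>0$, and write
$$\psi(w)=\big(\psi_i(\langle v_i,w\rangle)\big)_{i\le n}.$$
Products, absolute values, maxima, positive parts and inequalities of vectors in $\mathbb R^n$ are taken coordinatewise. Fix $\eta\in(0,1]$ and set
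$$\delta_k=B2^{-k},\qquad m_k=\eta^{-2}16^{-k},\qquad\ell_k=\ln\big(3(1+\eta^2T)16^k\big).$$

We encode a target $w$ with $\|w\|\le1$ by a randomized perceptron. Start from $q=0$ and run stages $k=1,2,\dots$, without resetting $q$ between stages. In stage $k$, repeat the following steps.

1. Form the set $V=\{i:|\langle v_i,w-q\rangle|>\delta_ka_i\}$.
2. If $\sum_{i\in V}a_i^2\le m_k$, write the symbol *stop*, put $q_k=q$, and end the stage.
3. Otherwise draw $i\in V$ with probability proportional to $a_i^2$. Replace $q$ by $q\pm\delta_kv_i/a_i$, using the sign of $\langle v_i,w-q\rangle$, and write the symbol $(i,\pm)$.

Let $N_k$ be the number of updates in stage $k$. The *record* $\theta_k$ is the string written in the first $k$ stages. It determines $q_1,\dots,q_k$ without reference to $w$. Let $P_w$ be its law, and let $\Theta_k$ be the set of records that have positive probability for some target.

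**Lemma 3.2** *In every run, $\|w-q_k\|\le1$ for all $k$, and*
$$\sum_{k\ge1}N_k\delta_k^2\le1.\tag{5}$$
*Each $\Theta_k$ is finite. It carries a measure $\pi$ of mass at most one, not depending on $w$, such that*
$$\ln\frac{P_w(\theta_k)}{\pi(\theta_k)}\le k\ln3+\sum_{j\le k}N_j\ell_j .\tag{6}$$

**Proof** An update in stage $k$ changes $\|w-q\|^2$ by
$$\delta_k^2-2\delta_k|\langle v_i,w-q\rangle|/a_i<-\delta_k^2 .$$
Initially $\|w-q\|^2\le1$. This proves the first two claims and the finiteness of $\Theta_k$.

Give weight $1/3$ to *stop* and weight $a_i^2/(3(T+\eta^{-2}))$ to each symbol $(i,\pm)$. These weights sum to at most one. Let $\pi(\theta_k)$ be the product of the weights of the symbols in $\theta_k$. Each record ends at its $k$-th *stop*, so no element of $\Theta_k$ is a proper prefix of another. Hence $\pi(\Theta_k)\le1$.

Under $P_w$, an update symbol $(i,\pm)$ in stage $j$ has conditional probability at most $a_i^2/m_j$, which is $e^{\ell_j}$ times its weight. Each *stop* contributes a factor $3$ to the ratio. This gives (6). □

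Inequality (5) bounds the total work over all scales. Encoding each scale separately would give only $N_k\delta_k^2\le1$ for each $k$, and would cost another logarithm.

We now use the record to cut $\psi^2$ into layers. Put $g_0=0$ and
$$g_k=\max\{g_{k-1},\,\psi(q_k)-\delta_ka\},\qquad u_k=g_k-g_{k-1},\qquad b_k=\|u_k\|_2+2^{-k}/\eta .$$
For any $w'$ in the unit ball, put
$$G_k(w')=(\psi(w')-g_{k-1})_+^2-(\psi(w')-g_k)_+^2 .$$
The vectors $g_k,u_k$, the number $b_k$ and the map $G_k$ depend only on $\theta_k$. The coordinates of $u_k$ lie in $[0,B]$.

As a function of $\psi_i$, the $i$-th coordinate of $G_k$ vanishes below $g_{k-1,i}$ and has derivative in $[0,2u_{k,i}]$. It is therefore a $2u_{k,i}$-Lipschitz function of $\langle v_i,w'\rangle$, and
$$0\le G_k(w')\le2u_k\,(\psi(w')-g_{k-1})_+ .\tag{7}$$
Let $K$ be the least positive integer with $2^K\ge4B\eta\sqrt T+2$, and let $\omega_k=2^{(k-K)_+}$.

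**Lemma 3.3** *In every run with target $w$,*
$$\sum_{k\ge1}G_k(w)=\psi(w)^2,\qquad\|G_k(w)\|_2\le8\delta_kb_k,\qquad\sum_{k\ge1}\omega_kb_k^2\le4\|\psi(w)\|_2^2+6\eta^{-2}.$$

**Proof** Let $o_k=(|\psi(w)-\psi(q_k)|-\delta_ka)_+$. This vector is supported on the last set $V$ of stage $k$, and $o_k\le a$ because $\|w-q_k\|\le1$. The stopping rule gives $\|o_k\|_2\le4^{-k}/\eta$. By the definition of $g_k$, for $k\ge1$,
$$\psi(w)-2\delta_ka-o_k\le g_k\le\psi(w)+\max_{j\le k}o_j .\tag{8}$$
The left inequality shows that $(\psi(w)-g_k)_+\to0$. The first claim follows by telescoping.

For $k=1$, (7) gives $\|G_1(w)\|_2\le2B\|u_1\|_2\le8\delta_1b_1$. For $k\ge2$, (7) and (8) give
$$\|G_k(w)\|_2\le4\delta_{k-1}\|u_k\|_2+2B\|o_{k-1}\|_2\le8\delta_k\|u_k\|_2+8B4^{-k}/\eta=8\delta_kb_k .$$

For the third claim, the vectors $u_k$ are nonnegative, so (8) yields
$$\sum_{k\le K}\|u_k\|_2^2\le\|g_K\|_2^2\le2\|\psi(w)\|_2^2+2\sum_j\|o_j\|_2^2\le2\|\psi(w)\|_2^2+\eta^{-2}.$$
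For $k>K$ we have $k\ge2$, and
$$u_k=(\psi(q_k)-\delta_ka-g_{k-1})_+\le(\psi(w)+o_k-g_{k-1})_+\le2\delta_{k-1}a+o_{k-1}+o_k .$$
Thus $\|u_k\|_2\le2^{-k}(4B\sqrt T+2/\eta)\le2^{K-k}/\eta$, and $\sum_{k>K}\omega_k\|u_k\|_2^2\le\eta^{-2}$. To finish, use $b_k^2\le2\|u_k\|_2^2+2\cdot4^{-k}\eta^{-2}$ and $\sum_k\omega_k4^{-k}\le1$. □

**Lemma 3.4** *Let*
$$Z(\sigma)=\sup_{\|w\|\le1}\sum_{i=1}^n(\sigma_i-\eta)\,\psi_i(\langle v_i,w\rangle)^2 .$$
*For a universal constant $C_1$,*
$$E_U\exp\Big(\frac{\eta Z}{C_1B^2}\Big)\le e\,(e+\eta^2T)^{1/B^2}.$$

**Proof** Only the projection of $w$ onto the span of the $v_i$ matters, so the supremum is attained at some $w(\sigma)$. Let $\nu$ be any law on sign vectors, and let $\kappa$ be its relative entropy with respect to $U$. Draw $\sigma$ from $\nu$ and encode $w=w(\sigma)$. We write $\mathbb E$ for expectation over both steps.

Fix $k$. For $\theta\in\Theta_k$, with its associated $G_k$ and $b_k$, define
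$$Y_\theta(\sigma)=\sup\big\{\langle\sigma,G_k(w')\rangle:\ \|w'\|\le1,\ \|G_k(w')\|_2\le8\delta_kb_k\big\}.$$
By Lemma 3.3, the set is nonempty and $\langle\sigma,G_k(w)\rangle\le Y_{\theta_k}(\sigma)$. For fixed $\theta$, we drop the second constraint and apply Proposition 3.1(a):
$$E_UY_\theta\le2E_U\Big\|\sum_i\sigma_iu_{k,i}v_i\Big\|\le2\|u_k\|_2\le2b_k .$$
Proposition 3.1(b) then gives, for every $\beta>0$,
$$E_U\exp\big(\beta Y_\theta-2\beta b_k-64\beta^2\delta_k^2b_k^2\big)\le1 .$$
Integrate this against $\pi$. Applying Proposition 3.1(c) to the law of $(\sigma,\theta_k)$ and the measure $U\otimes\pi$, and using (6), we obtain
$$\mathbb E\langle\sigma,G_k(w)\rangle\le\mathbb E\big[2b_k+64\beta\delta_k^2b_k^2\big]+\frac1\beta\Big(\kappa+k\ln3+\mathbb E\sum_{j\le k}N_j\ell_j\Big).$$
Choose the deterministic value $\beta=\eta\omega_k/(512\delta_k^2)$. Since $2b_k\le\eta\omega_kb_k^2/8+8/(\eta\omega_k)$,
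$$\mathbb E\langle\sigma,G_k(w)\rangle\le\frac\eta4\mathbb E\,\omega_kb_k^2+\frac8{\eta\omega_k}+\frac{512\delta_k^2}{\eta\omega_k}\Big(\kappa+k\ln3+\mathbb E\sum_{j\le k}N_j\ell_j\Big).\tag{9}$$

We now sum over $k$. By Lemma 3.3 and bounded convergence, the left sides sum to $\mathbb E\langle\sigma,\psi(w)^2\rangle$. The first terms on the right sum to at most $\eta\,\mathbb E\|\psi(w)\|_2^2+3/(2\eta)$. Also,
$$\sum_k\omega_k^{-1}=K+1,\qquad\sum_k\delta_k^2=B^2/3,\qquad\sum_kk\delta_k^2\ln3\le B^2/2 .$$
Because $\ell_j\le\ell_{j+1}\le2\ell_j$, we have $\ell_j/\omega_k\le\ell_j/\omega_j\le\ell_K$ whenever $j\le k$. So (5) gives
$$\sum_k\frac{\delta_k^2}{\omega_k}\sum_{j\le k}N_j\ell_j\le\ell_K\sum_jN_j\sum_{k\ge j}\delta_k^2\le\frac43\ell_K .$$
Subtracting $\eta\,\mathbb E\|\psi(w)\|_2^2$ from the sum of (9) leaves
$$\eta E_\nu Z\le\frac32+8(K+1)+512\Big(\frac{B^2\kappa}3+\frac{B^2}2+\frac43\ell_K\Big).$$
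Since $4B\eta\sqrt T+2\le2(1+B^2)(1+\eta^2T)$, both $K$ and $\ell_K$ are at most a universal multiple of $\ln(e+\eta^2T)+B^2$. Therefore
$$\eta E_\nu Z\le C_1\big(\ln(e+\eta^2T)+B^2(1+\kappa)\big).$$
Divide by $C_1B^2$ and choose the law $\nu$ that gives equality in Proposition 3.1(c). □

Symmetrization with an offset, as in [14], turns this estimate into a ratio inequality.

**Theorem 3.1** *Let $z_1,\dots,z_n$ be independent copies of $z$. Let $v(z)$ take values in a separable Hilbert space, with $\|v(z)\|\le1$ and $E\|v(z)\|^2\le\tau$. Let $\psi(r,z)\ge0$ be measurable and $1$-Lipschitz in $r$, and put*
$$F_w(z)=\psi(\langle v(z),w\rangle,z)^2 .$$
*Suppose that $F_w\le B^2$ for $\|w\|\le1$, where $B>0$, and that either $B\ge1$ or $\tau=1$. For every $\eta\in(0,1]$ and $t\ge1$, with probability at least $1-2e^{-t}$, all $w$ with $\|w\|\le1$ satisfy*
$$|\hat EF_w-EF_w|\le\eta EF_w+C_2\frac{\ln(e+\eta^2n\tau)+B^2t}{\eta n},$$
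*where $C_2$ is universal.*

**Proof** We may replace $\psi$ by $\min\{\psi,B\}$. Let $\eta'=\eta/3$ and $\beta=\eta'/(2C_1B^2)$. For either sign, put
$$S_\pm=n\sup_{\|w\|\le1}\big[\pm(\hat EF_w-EF_w)-\eta'(\hat EF_w+EF_w)\big].$$
Take an independent sample $z_1',\dots,z_n'$. Exchanging $z_i$ with $z_i'$ reverses the sign of $F_w(z_i)-F_w(z_i')$ and preserves $F_w(z_i)+F_w(z_i')$. Jensen's inequality therefore gives
$$Ee^{\beta S_\pm}\le E\exp\Big(\beta\sup_{\|w\|\le 1}\sum_i\big[(\sigma_i-\eta')F_w(z_i)+(-\sigma_i-\eta')F_w(z_i')\big]\Big).$$
Split the supremum and apply the Cauchy–Schwarz inequality. Then use Lemma 3.4 with $\eta'$, conditionally on the sample:
$$Ee^{\beta S_\pm}\le e\,E\Big(e+\eta^2\sum_i\|v(z_i)\|^2\Big)^{1/B^2}\le e\,(e+\eta^2n\tau)^{1/B^2}.$$
The last step holds by concavity if $B\ge1$, and pointwise if $\tau=1$.

By Markov's inequality, with probability at least $1-2e^{-t}$, both $S_+/n$ and $S_-/n$ are at most
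$$r=12C_1\frac{\ln(e+\eta^2n\tau)+B^2t}{\eta n}.$$
On this event,
$$|\hat EF_w-EF_w|\le\eta'\big(2EF_w+|\hat EF_w-EF_w|\big)+r .$$
Rearranging proves the theorem with $C_2=18C_1$. □

The choice $\psi(r,z)=|r|$ gives an inequality of matrix Chernoff type. We apply the general case to the Bregman term. Fix a universal constant $C\ge4$ with $32C_2(4+\ln C)\le C$, and write
$$s=\frac{\varepsilon^2n}{C\alpha M_\lambda^2}.$$
Condition (2) then reads $s\ge\ln(e+\alpha D_\lambda)+t$.

**Lemma 3.5** *Assume (A1) and (2), with $\varepsilon\in(0,1)$ and $t\ge1$. For each fixed $\rho>0$, with probability at least $1-2e^{-2s}$, every $h$ with $\|h\|_\lambda\le\rho$ satisfies*
$$|\hat EW_h-EW_h|\le\frac\varepsilon4EW_h+\frac\varepsilon8c_l\rho^2 .$$

**Proof** Set $v=Q_\lambda^{1/2}\phi_x/M_\lambda$ and $w=Q_\lambda^{-1/2}h/\rho$, so that $h(x)=\rho M_\lambda\langle v,w\rangle$. By Lemma 2.1, $W_h/(c_u\rho^2M_\lambda^2)$ is the square of a nonnegative $1$-Lipschitz function of $\langle v,w\rangle$ that vanishes at zero.

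Apply Theorem 3.1 with $B=1$, $\tau=D_\lambda/M_\lambda^2$, $\eta=\varepsilon/4$ and confidence parameter $2s$. Its logarithm is at most
$$\ln(e+Cs\alpha D_\lambda)\le\ln(e+\alpha D_\lambda)+\ln s+\ln C\le(2+\ln C)s .$$
The additive term in the resulting bound for $W_h$ is thus at most
$$\frac{4C_2(4+\ln C)\,s\,c_uM_\lambda^2\rho^2}{\varepsilon n}=\frac{4C_2(4+\ln C)}C\,\varepsilon c_l\rho^2\le\frac\varepsilon8c_l\rho^2.\qquad\square$$

We can now prove the main result. Let $A_\lambda=\sup_{p\in\Omega}\|p-p_\Omega\|_\lambda$, which is at most $A\sqrt{M^2+\lambda}$.

**Theorem 3.2** *Assume (A1)–(A3). Let $\lambda>0$, $\varepsilon\in(0,1)$ and $t\ge1$ satisfy (2).*

(a) *With probability at least $1-3e^{-t}$, every $p\in\Omega$ satisfies*
$$|\Delta(p)-\hat\Delta(p)|\le\varepsilon\Delta(p)+\varepsilon c_l\lambda\|p-p_\Omega\|_H^2+\frac{16c_\Omega^2(D_\lambda+t)}{\varepsilon c_ln}+\varepsilon c_lA_\lambda^2\exp(-e^s).\tag{10}$$

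(b) *Fix $\gamma\ge0$. With probability at least $1-3e^{-t}$, every $p\in\Omega$ with $\hat\Delta(p)\le\gamma$ satisfies*
$$(1-\varepsilon)\Delta(p)\le\gamma+\varepsilon c_l\lambda A^2+\frac{16c_\Omega^2(D_\lambda+t)}{\varepsilon c_ln}.\tag{11}$$

**Proof** Condition (2) implies $n\ge4M_\lambda^2t$, so in both parts we may work on the event of Lemma 3.1. Write $R=16c_\Omega^2(D_\lambda+t)/(\varepsilon c_ln)$.

(a) Apply Lemma 3.5 at the radii $\rho_j=2^{-j}A_\lambda$ for $0\le j\le\lfloor e^s\rfloor$. Since $s\ge1+t$, the total failure probability is at most $4e^{-s}\le2e^{-t}$.

Let $h=p-p_\Omega$, and let $\rho_j$ be the smallest of these radii with $\|h\|_\lambda\le\rho_j$. Then
$$\rho_j^2\le4\|h\|_\lambda^2+4A_\lambda^2\exp(-e^s).$$
By (3) and Lemmas 3.1 and 3.5,
$$|\Delta(p)-\hat\Delta(p)|\le\frac\varepsilon4EW_h+\frac{3\varepsilon}4c_l\|h\|_\lambda^2+R+\frac\varepsilon2c_lA_\lambda^2\exp(-e^s).$$
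Now (4) gives (10).

(b) Let $r>0$ be the right side of (11) divided by $1-\varepsilon$. Apply Lemma 3.5 at the single radius given by $\rho^2=r/c_l+\lambda A^2$.

Suppose that $\hat\Delta(p)\le\gamma$ and $\Delta(p)>r$. By continuity, some $p'$ on the segment from $p_\Omega$ to $p$ has $\Delta(p')=r$. By (4), $\|p'-p_\Omega\|_\lambda\le\rho$. Hence
$$\hat\Delta(p')\ge r-\frac\varepsilon4r-\frac{3\varepsilon}8c_l\rho^2-R>(1-\varepsilon)r-\varepsilon c_l\lambda A^2-R=\gamma .$$
But $\hat\Delta$ is convex and vanishes at $p_\Omega$, so $\hat\Delta(p')\le\gamma$. This is a contradiction. □

For empirical minimizers, the sample size condition can be exchanged for one more term.

**Corollary 3.1** *Assume (A1)–(A3). Let $n\ge1$, $\lambda>0$ and $t\ge1$, and put $\Lambda=\ln(e+\min\{\alpha D_\lambda,n\})$. With probability at least $1-3e^{-t}$, every $\hat p\in\Omega$ with $\hat L(\hat p)\le\hat L(p_\Omega)$ satisfies*
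$$\Delta(\hat p)\le c_l\lambda A^2+\frac{64c_\Omega^2(D_\lambda+t)}{c_ln}+\frac{4Cc_uM^2A^2(\Lambda+t)}n .$$

**Proof** Let $\lambda'=\max\{\lambda,\,4C\alpha M^2(\Lambda+t)/n\}$. Then $M_{\lambda'}^2\le M^2/\lambda'$ and $\alpha D_{\lambda'}\le\min\{\alpha D_\lambda,n\}$. So (2) holds at $\lambda'$ with $\varepsilon=1/2$. Apply (11) with $\gamma=0$. □

## 4 Examples

In the first three examples, (A1)–(A3) hold with $c_\Omega>0$, and $\hat p$ minimizes $\hat L$ on $\Omega$. Each bound follows from Corollary 3.1 and holds with probability at least $1-3e^{-t}$. The estimates of $D_\lambda$ are those of [25].

**Arbitrary bounded kernels**

Use $D_\lambda\le M^2/\lambda$ and $\lambda=c_\Omega M/(c_lA\sqrt n)$. This gives
$$\Delta(\hat p)\lesssim\frac{c_\Omega MA}{\sqrt n}+\frac{c_\Omega^2t}{c_ln}+\frac{c_uM^2A^2(\ln(e+n)+t)}n .\tag{12}$$
In [25], the term of order $n^{-1/2}$ carries a factor $\alpha\sqrt t$.

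**Spaces of finite dimension**

If $\dim H=d$, then $D_\lambda\le d$. With $\lambda=M^2/n$,
$$\Delta(\hat p)\lesssim\frac{c_\Omega^2(d+t)}{c_ln}+\frac{c_uM^2A^2(\ln(e+\alpha d)+t)}n .$$
For least squares, [23] showed that the radius term depends only logarithmically on $d$. Here this holds for every loss satisfying our assumptions.

**Spline kernels**

For the periodic spline kernel of order $m>1/2$, we have $D_\lambda\lesssim\lambda^{-1/(2m)}$, with a constant depending on $m$. Optimizing $\lambda$ replaces the first term of (12) by
$$c_lA^2\Big(\frac{c_\Omega^2}{c_l^2A^2n}\Big)^{2m/(2m+1)}.$$
This leading term depends on neither $c_u$ nor $t$.

**Smooth losses without convexity**

Theorem 3.1 also applies without (A1)–(A3).

**Corollary 4.1** *Let $f(\cdot,y)\ge0$ have a $2c_u$-Lipschitz derivative. Suppose $f(p(x),y)\le b$ whenever $\|p\|_H\le A$. Let $\hat p$ minimize $\hat L$ over any fixed subset of this ball, and let $L^*$ be the infimum of $L$ on that subset. For $t\ge1$, put*
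$$V=c_uM^2A^2,\qquad\Gamma=\frac{V\ln\big(e+\min\{n,V/L^*\}\big)+bt}n .$$
*With probability at least $1-2e^{-t}$, we have $L(\hat p)-L^*\lesssim\sqrt{L^*\Gamma}+\Gamma$.*

**Proof** By Lemma 2.1, Theorem 3.1 applies to $f/V$ with $\tau=1$ and $B^2=b/V$. Take $\eta=\min\{1/2,\sqrt{\Gamma/L^*}\}$. Since $n\Gamma/V\ge1$, we have
$$\eta^2n\le\min\{n,V/L^*\}\cdot n\Gamma/V .$$
Hence $V\ln(e+\eta^2n)+bt\le2n\Gamma$, and $|L-\hat L|\le\eta L+2C_2\Gamma/\eta$ throughout the ball. It follows that
$$(1-\eta)L(\hat p)\le(1+\eta)L^*+4C_2\Gamma/\eta ,$$
which gives the claim. □

For Hilbert balls, Theorem 1 of [21] has $\ln^3n$ in place of this logarithm.

**Optimality of the sample size**

The next result shows that the right side of (2) cannot be lowered by more than a universal factor in Theorem 3.2(a). It is proved in Appendix A.

**Theorem 4.1** *There is a universal $c>0$ with the following property. Let $\alpha\ge1$, $0<\varepsilon\le1/10$ and $t\ge30$. Let $d\ge2$ be an integer with $d\ge16\ln(\alpha d)$, and let $\mu\in(0,1]$. There exist a problem and a scale $\lambda$ with*
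$$1\le f''/2\le\alpha,\qquad c_\Omega=0,\qquad D_\lambda=d/2,\qquad M_\lambda^2=d/(2\mu),$$
*and a sample size*
$$n\ge c\,\varepsilon^{-2}\alpha M_\lambda^2\big(\ln(e+\alpha D_\lambda)+t\big),$$
*such that, with probability greater than $3e^{-t}$, some $p\in\Omega$ satisfies*
$$\Delta(p)-\hat\Delta(p)>\varepsilon\big(\Delta(p)+\lambda\|p-p_\Omega\|_H^2+A_\lambda^2\big).\tag{13}$$

**Optimality of the noise term**

Let $x$ be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$, and let $y$ be an independent random sign. Take $f(u,y)=c_lu^2+c_\Omega yu$, the unit ball $\Omega\subset\mathbb R^d$, and $\lambda=1$. Then $p_\Omega=0$ and $D_\lambda=d/2$.

The point $p=-c_\Omega\hat E[yx]/(4\varepsilon c_l)$ lies in $\Omega$ with probability tending to one. By the law of large numbers and the central limit theorem,
$$n\big[\Delta(p)-\hat\Delta(p)-\varepsilon\Delta(p)-\varepsilon c_l\lambda\|p\|_H^2\big]\longrightarrow\frac{c_\Omega^2}{8\varepsilon c_l}\chi_d^2$$
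in distribution. For $t\ge3$, the upper $3e^{-t}$-quantile of $\chi_d^2$ has order $d+t$. So the third term of (10) has the correct order.

**Necessity of an additive term**

When $c_\Omega=0$, the last term of (10) is the only one that does not vanish at $p_\Omega$. Without any such term, a factor of order $\alpha$ is unavoidable at every sample size. This is also proved in Appendix A.

**Proposition 4.1** *For all $\alpha\ge1$ and $n\ge1$, there is a one-dimensional problem with $1\le f''/2\le\alpha$, $c_\Omega=0$ and $M_\lambda\le1$ in which, with probability at least $1-1/e$, some $p\in\Omega$ satisfies*
$$\Delta(p)\ge\frac\alpha{36}\big(\hat\Delta(p)+\|p-p_\Omega\|_H^2\big)>0 .$$

## 5 Conclusion

We have shown that squares of Lipschitz functions on a Hilbert ball obey a ratio inequality with the same single logarithm as quadratic forms. This lets the effective dimension argument work directly with the Bregman remainder of a smooth loss. The leading constant becomes $1/(1-\varepsilon)$, and the curvature ratio disappears from the noise term. In the range of Theorem 4.1, the required sample size is determined up to a universal factor.

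The constant $C$ is large, and we have not tried to optimize it. Theorem 4.1 concerns the inequality for all predictors in $\Omega$. It leaves open whether an exact empirical minimizer needs the $\alpha$ inside the logarithm, and it does not cover effective dimensions much smaller than $\ln\alpha$.

## A Proofs of the lower bounds

We use the following reverse Chernoff bound.

**Proposition A.1** (Klein and Young [12]) *Let $X$ be binomial with parameters $n$ and $q\le1/2$. If $0<\gamma\le1/2$ and $\gamma^2qn\ge3$, then*
$$P\big(X\le(1-\gamma)qn\big)\ge\exp(-9\gamma^2qn).$$

**Proof of Theorem 4.1** Let $m=\max\{1,\lfloor(\alpha-1)/300\rfloor\}$ and $N=md$. Then $\alpha d/601\le N\le\alpha d$.

*The problem.* Draw $m$ independent uniformly random orthonormal bases of $\mathbb R^d$. Two vectors from different bases have inner product above $1/2$ with probability at most $e^{-d/8}$ [3, Lemma 2.2]. There are fewer than $N^2/2$ pairs, and $N^2e^{-d/8}\le1$. So we can fix the bases in such a way that their vectors $v_1,\dots,v_N$ satisfy $\langle v_i,v_j\rangle\le1/2$ for $i\ne j$.

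Let $\phi_x=x$ equal each $v_j$ with probability $\mu/N$, and zero otherwise. Then $\Sigma=(\mu/d)I$. With $\lambda=\mu/d$, the quantities $D_\lambda$ and $M_\lambda$ have the stated values. Let $\Omega$ be the unit ball.

Let $g$ vanish on $(-\infty,1/2]$ and satisfy $g''(u)=\min\{2,(4u-2)_+\}$, so that $g(1)=1/12$. Define
$$f(u,y)=\begin{cases}u^2,&\alpha<301,\\ u^2+(\alpha-1)g(u),&\alpha\ge301.\end{cases}$$
In both cases $1\le f''/2\le\alpha$, $p_\Omega=0$, $c_\Omega=0$ and $A_\lambda^2=2\mu/d$.

*An event that implies (13).* Put $\gamma=5\varepsilon\le1/2$, and let $n_j$ count the occurrences of $v_j$ in the sample. Define
$$\mathcal E_j=\{n_j\le(1-\gamma)n\mu/N\},\qquad\mathcal F_j=\{\hat E\langle x,v_j\rangle^2\ge(1+10\gamma)\mu/d\}.$$
We claim that $p=v_j$ satisfies (13) on $\mathcal E_j\setminus\mathcal F_j$.

If $\alpha<301$, then $m=1$. The left side of (13) is at least $5\varepsilon\mu/d$, and the right side equals $4\varepsilon\mu/d$.

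If $\alpha\ge301$, put $S=(\alpha-1)/(12m)\ge25$. Since $g(\langle v_i,v_j\rangle)=0$ for $i\ne j$,
$$\Delta(v_j)=(1+S)\frac\mu d,\qquad\hat\Delta(v_j)=\hat E\langle x,v_j\rangle^2+\frac{(\alpha-1)n_j}{12n}.$$
The left side of (13) is at least $5\varepsilon(S-10)\mu/d$. This exceeds the right side, which is $\varepsilon(S+4)\mu/d$.

*Its probability.* Let $r=\gamma^2n\mu/N$, and choose the largest $n$ with $9r\le\ln N+t-2$. The assumption on $d$ forces $N\ge3$, so increasing $n$ by one increases $9r$ by less than one. Hence
$$9r\ge\ln N+t-3 .$$
In particular, $r\ge3$ and $Ne^{-9r}\le1$.

Proposition A.1 gives $P(\mathcal E_j)\ge e^{-9r}$. Multinomial counts are negatively associated [9], so
$$P\Big(\bigcup_j\mathcal E_j\Big)\ge1-\exp(-Ne^{-9r})\ge(1-1/e)Ne^{-9r}.$$
The variable $\langle x,v_j\rangle^2$ lies in $[0,1]$ and has mean $\mu/d$. Chernoff's bound gives
$$P(\mathcal F_j)\le\exp\Big(-\frac{100\gamma^2n\mu}{(2+10\gamma)d}\Big)\le e^{-14r}.$$
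Therefore (13) holds for some $p$ with probability at least
$$(1-1/e)Ne^{-9r}-Ne^{-14r}\ge\tfrac12Ne^{-9r}\ge\tfrac12e^{2-t}>3e^{-t}.$$

*The sample size.* We have $n=rN/(25\varepsilon^2\mu)$ and $N/\mu\ge2\alpha M_\lambda^2/601$. Moreover,
$$9r\ge\ln(\alpha d)+t-10\ge\tfrac23\big(\ln(e+\alpha D_\lambda)+t\big).$$
This gives the stated lower bound on $n$. □

**Proof of Proposition 4.1** Let $H=\mathbb R$, $\phi_x=1$ and $\Omega=[-1,1]$. Let $y$ consist of $2^n$ independent fair bits $y^{(j)}$. Let $\chi$ be the symmetric tent function of height one supported on $[1/2,1]$, and put $u_j=(2\alpha)^{-j}$. Define $f$ by $f(0,y)=f'(0,y)=0$ and
$$f''(u,y)=2+2(\alpha-1)\sum_{j=1}^{2^n}y^{(j)}\chi(u/u_j).$$
The tents have disjoint interiors, so $1\le f''/2\le\alpha$. Also $p_\Omega=0$ and $c_\Omega=0$.

Consider $f(u_j,y)=\int_0^{u_j}(u_j-u)f''(u,y)\,du$. The constant part of $f''$ contributes $u_j^2$, and tent $j$ contributes $(\alpha-1)y^{(j)}u_j^2/8$. Earlier tents contribute nothing. Later tents contribute a nonnegative amount that is at most
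$$\frac{\alpha-1}2\,u_j\sum_{l>j}u_l\le\frac{u_j^2}4 .$$
In particular, $\Delta(u_j)\ge\alpha u_j^2/16$ for every $j$.

With probability $1-(1-2^{-n})^{2^n}\ge1-1/e$, some bit $j$ equals zero in all $n$ examples. For this $j$ we have $0<\hat\Delta(u_j)+u_j^2\le9u_j^2/4$. Taking $p=u_j$ completes the proof. □

## References

[1] A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

[2] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8, 2007.

[3] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[4] P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics* 33, 2005.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, 2014.

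[7] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris* 334, 2002.

[8] W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

[9] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures and Algorithms* 13, 1998.

[10] O. Guédon and M. Rudelson. $L_p$-moments of random vectors via majorizing measures. *Advances in Mathematics* 208, 2007.

[11] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, 2017.

[12] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* 44, 2015.

[13] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

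[14] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[15] U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.

[16] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.

[17] S. Mendelson. On the performance of kernel classes. *JMLR* 4, 2003.

[18] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters* 127, 2017.

[19] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

[20] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[21] N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

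[22] R. van Handel. Chaining, interpolation, and convexity II: the contraction principle. *Annals of Probability* 46, 2018.

[23] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29, 2023.

[24] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR* 2, 2002.

[25] T. Zhang. Effective dimension and generalization of kernel learning. *NIPS*, 2002.
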